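# Constant, Linear, or Exponential: The Cost of a One-Hidden-Layer Multi-step Model on Finite-Rank Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step model maps a state and $h$ actions straight to the resulting state, so it is never fed its own output. The case for such a model rests on the premise that this map stays easy to represent as $h$ grows. We study the premise for the networks analyzed by Asadi et al. (2019): one hidden ReLU layer of any width, measured by weight norm. We assume deterministic dynamics, finitely many actions, action probabilities bounded away from zero, a stationary start, and a fixed small on-policy error. For every system of finite rank, the norm needed up to horizon $H$ is $O(1)$, $\Theta(H)$, or $e^{\Theta(H)}$, and an algebraic criterion says which. Finite rank covers finite MDPs under any such policy, and bounded switched affine systems under state-blind policies. The policy matters greatly. A finite MDP has bounded cost under almost every policy, yet a six-state MDP has exponential cost under the uniform one. In that MDP, generic softmax policies of inverse temperature $\kappa\le1$ have cost $\exp\Theta(\min\{H,\kappa^{-2}\})$ for root-mean-square error.

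## 1 Introduction

Model-based reinforcement learning needs predictions many steps ahead. Composing a learned one-step model provides them, but each step inherits the mistakes of the last (Talvitie, 2014). Asadi et al. (2019) proposed $\mathrm{M^3}$, which learns a separate function $\widehat T_h(s,a_1,\dots,a_h)$ for every $h\le H$. They bound its value error by the sum of the on-policy errors of these functions. They then bound each error by a training error $\Delta$ plus the Rademacher complexity of a norm-bounded network, and obtain a factor-$H$ saving over the one-step model.

That comparison uses the same norm bound and the same $\Delta$ at every horizon. It therefore depends on a question it does not address: how large must the norm be for the $h$-step error to be small at all? Later work observes that direct prediction may shift the difficulty into approximation (Li et al., 2026), and compares the two approaches sharply for linear time-invariant systems (Somalwar et al., 2025, 2026). In those systems the $h$-step map is linear, so the question does not arise.

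Two special targets are well understood. The parity of $h$ uniform bits needs norm $\Theta(h)$ (Ardeshir et al., 2023), and inner product modulo two needs exponential weight (Hajnal et al., 1993; Martens et al., 2013). These examples do not say which other growth rates occur, which systems are hard, or what happens when the actions come from a policy that looks at the state.

We answer these questions for all deterministic systems of finite rank, with a stationary start, action probabilities bounded away from zero, and a fixed small error. Only three growth rates occur, and we characterize each. For rotations under a state-blind policy, the criterion is a commutativity test. When the test fails, a norm-regularized $\mathrm{M^3}$ needs exponentially many samples. We then show that, in a finite MDP, a policy that acts differently in every state removes the growth entirely, because the model can read the state off the last few actions. Finally, for finite MDPs, softmax policies and root-mean-square error, we find the order of the exponent between these extremes.

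## 2 Background and Notation

### 2.1 Dynamics and Policies

The state space is a Borel set $\mathcal S\subseteq[-1,1]^d$, and the action set $\mathcal A$ has $q\ge2$ elements. Transitions are deterministic and measurable. For a word $w\in\mathcal A^h$, write $sw=T_h(s,w)$ for the state reached from $s$.

Throughout, the policy is measurable with $\pi(a\mid s)\ge\pi_{\min}>0$, and $\mu$ is a stationary distribution for it. Expectations refer to $s_1\sim\mu$, $a_t\sim\pi(\cdot\mid s_t)$ and $s_{t+1}=s_ta_t$. A policy is *state-blind* if it does not depend on $s$.

### 2.2 Networks and Their Cost

Given functions $v_1,v_2,\ldots:\mathcal A\to\mathbb R$, put
$$v(w)=\sum_{j=1}^h v_j(w_{h+1-j}).$$
This is an inner product with the $h$-hot encoding of $w$, with positions counted from the end. A *network* is a finite sum
$$F(s,w)=\sum_j c_j\,\mathrm{ReLU}\big(u^j\cdot s+v^j(w)\big),\qquad \|u^j\|_2,\|v^j\|_2\le1,\quad c_j\in\mathbb R^d,$$
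and its *norm* is $\sum_j\|c_j\|_1$. The hypothesis space of Asadi et al. consists of such networks with norm at most $d$. Scaling the norm bound scales the Rademacher complexity by the same factor.

**Definition 1.** Let $p\in\{1,2\}$. The *error* of a network at horizon $h$ is $\big(\mathbb E\|F(s_1,a_{1:h})-s_{h+1}\|_1^p\big)^{1/p}$. The *cost* $B_H(\varepsilon)$ is the infimum of those $B$ such that, for every $h\le H$, some network of norm at most $B$ has error at most $\varepsilon$.

Implied constants may depend on the system and on $\varepsilon$, but not on the horizon.

### 2.3 Finite Rank

Call $s$ and $s'$ *equivalent* if $\pi(\cdot\mid sw)=\pi(\cdot\mid s'w)$ for every word $w$, including the empty word. Equivalent states generate the same law of actions. We call the equivalence classes simply *classes*.

**Definition 2.** A system has *finite rank* if it has finitely many classes and the functions $s\mapsto(sw)_i$, over all words $w$ and coordinates $i$, span a finite-dimensional complex space $V$.

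Every finite MDP has finite rank. So does every switched affine system $sa=A_as+b_a$ on $\mathcal S$ under a state-blind policy. So does a hybrid of the two, in which an automaton driven by the actions selects the affine map and the policy sees only the automaton's state.

## 3 Three Types of Multi-step Dynamics

A hidden unit sees the actions only through a sum with one term per position. We therefore look for features of the future state that depend on the actions through such a sum.

Assume finite rank and discard classes of measure zero. A word $w$ sends a class $C$ into a single class $Cw$, and has probability $\pi(w\mid C)$.

| Symbol | Meaning |
|---|---|
| $V_C$ | restrictions of $V$ to $C$, with the norm of $L^2(\mu(\cdot\mid C))$ |
| $\gamma=(C,w)$ | a *path* from $C$ into $D=Cw$, whose length is that of $w$ |
| $K_\gamma:V_D\to V_C$ | $(K_\gamma f)(s)=f(sw)$ |
| $P(\gamma)$ | $\mu(C)\pi(w\mid C)/\mu(D)$ |

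**Definition 3.** A function $f\in V_D$ is *separable with phases* $\theta_1,\theta_2,\ldots:\mathcal A\to\mathbb R$ if, for all paths $(C,w)$ into $D$, the function
$$f_{h,C}:=e^{i\theta(w)}K_{(C,w)}f$$
depends only on $C$ and the length $h$ of $w$. Let $W_D$ be the span of the separable functions. Let $W^0_D\subseteq W_D$ consist of those that are separable with $\theta=0$.

Both families are *invariant*: for a path $\gamma$ from $C$ into $D$, $K_\gamma$ maps $W_D$ into $W_C$ and $W^0_D$ into $W^0_C$. Indeed, if $\gamma$ has length $k$, then $K_\gamma f$ is separable with the shifted phases $\theta^{(k)}=(\theta_{k+1},\theta_{k+2},\dots)$.

For $Y\in\{W^0,W\}$ and $f\in V_D$, define
$$r^Y_k(f)=\sum_{\gamma=(C,w)}P(\gamma)\,\mathrm{dist}(K_\gamma f,Y_C)^2,$$
where the sum is over paths of length $k$ into $D$. Say that $Y$ *attracts* if $r_k^Y(f)\to0$ for every $D$ and every $f\in V_D$.

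**Definition 4.** The system is *local* if $W^0$ attracts. It is *separable* if $W$ attracts and $W^0$ does not. It is *inseparable* if $W$ does not attract.

Informally, the state of a local system is nearly determined by the initial state and the last few actions. A separable system also needs a few sums over the whole action sequence, taken modulo $2\pi$.

## 4 Weight-Norm Bounds

The type of a system determines its cost. Proofs are in the Appendix.

**Theorem 1.** *For every system of finite rank there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$ and $p\in\{1,2\}$, as $H\to\infty$,*
$$B_H(\varepsilon)=\begin{cases}O(1)&\text{if the system is local,}\\ \Theta(H)&\text{if it is separable,}\\ e^{\Theta(H)}&\text{if it is inseparable.}\end{cases}$$

Thus, among finite-rank systems, every accuracy is attainable with a horizon-independent norm bound exactly when the system is local. For orthogonal dynamics the criterion becomes a matrix computation.

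**Corollary 1.** *Let $sa=U_as$ with each $U_a$ orthogonal, on a subset $\mathcal S$ of the Euclidean unit ball. Let the policy be state-blind, and let $\mu$ be invariant under each $U_a$, with support spanning $\mathbb R^d$. Write $sw=U_ws$.*

- *The system is local if and only if all $U_a$ are equal.*
- *It is inseparable if and only if the matrices $U_wU_{w'}^{-1}$, over pairs of words of equal length, do not all commute.*

*In particular, if some $U_a$ is the identity, the cost is exponential exactly when the actions do not all commute.*

Distinct rotations of the plane therefore cost $\Theta(H)$. In space, an idle action together with two noncommuting rotations costs $e^{\Theta(H)}$. Every action is an isometry in both cases, so Lipschitz constants cannot detect the difference.

## 5 Consequences for Generalization Error

### 5.1 State-Blind Policies

A large required norm also causes norm-regularized training to fail.

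**Corollary 2.** *In the inseparable case of Corollary 1 there are $\varepsilon_0,c>0$ such that the following holds for all large $h$. Take any $n\le e^{ch}$ training triples $(s,w,sw)$ with $w\in\mathcal A^h$. Every least-norm interpolating network $F$, and every minimizer $F$ of the $\ell_1$ training loss plus a positive multiple of the norm, satisfies*
$$\mathbb E\|F(s_1,a_{1:h})-s_{h+1}\|_1>\varepsilon_0.$$
*The one-step dynamics are represented exactly with norm at most $2dq^{3/2}$.*

For example, consider a die. Its states are $\pm e_1,\pm e_2,\pm e_3$. Its actions are staying put and making a quarter turn about the first or second axis, and they are chosen uniformly. An interpolating one-step model is exact at every horizon once it has seen all 18 state-action pairs. In contrast, with $n=e^{o(H)}$ samples per horizon, the errors of a norm-regularized $\mathrm{M^3}$ sum to $\Omega(H)$. This sum is the quantity in the value-error bound of Asadi et al. (their Theorem 2), and $H$ is the order of the trivial bound.

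### 5.2 Policies That Reveal the State

The difficulty disappears when the actions carry enough information about the state. The next result does not require finite rank.

**Theorem 2.** *Let $\mathcal S$ be compact, and let every action be $1$-Lipschitz for a common metric inducing its topology. Suppose that $\pi$ is continuous and no two distinct states are equivalent. Then $\sup_HB_H(\varepsilon)<\infty$ for every $\varepsilon>0$ and $p\in\{1,2\}$. For large $h$, the networks can be chosen to ignore $s_1$ and read only a fixed number of final actions.*

With the discrete metric, this covers every finite MDP whose policy has pairwise distinct action distributions, and so almost every policy. The resulting models are only guaranteed to be accurate on-policy. On the die, their bounded norm forces a constant error on long uniformly random action sequences, such as a planner might try.

An arbitrarily small change of policy can therefore turn exponential cost into bounded cost. The bound itself becomes very large as the change shrinks.

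**Theorem 3.** *Let $\mathcal S$ be finite, with every state reachable from every other, and suppose the system is inseparable under the uniform policy. Let $\pi_\kappa(a\mid s)\propto e^{\kappa Q(s,a)}$, where no two rows $Q(s,\cdot)$ differ by a constant. For $p=2$ and every sufficiently small fixed $\varepsilon$, the cost under $\pi_\kappa$ satisfies*
$$\log B_H(\varepsilon)=\Theta\big(\min\{H,\kappa^{-2}\}\big),$$
*uniformly over $H$ and $\kappa\in(0,1]$ for which this minimum is sufficiently large.*

## 6 Discussion

Finite rank cannot simply be dropped from Theorem 1. If every action applies the shear $(x,y)\mapsto(x,\ y+x \bmod 1)$ to a uniform point of $[0,1)^2$, the cost under the uniform policy is $\Theta(H^2)$ (Appendix A.7).

The closest earlier result is the parity bound of Ardeshir et al. (2023), which concerns one separable system. Marchetti et al. (2026) study products of uniformly random elements of a finite group. They find exponential width for exact fitting with polynomial activations, already for cyclic groups, whereas ReLU norm distinguishes commuting from noncommuting actions. Work on state tracking relates the algebra of an automaton to the depth of sequence architectures (Liu et al., 2023; Petty et al., 2026). Giapitzakis et al. (2025) prove statistical-query hardness for families of automata with a growing number of states. Theorem 1 instead classifies each fixed system under the action distribution of its own policy.

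Several of our tools are borrowed. Bounding weights by correlation with a witness is the discriminator method of Hajnal et al. (1993). Passing between waves and ridge units goes back to Barron (1993), and truncating a periodic ridge function to a window of width $\sqrt h$ appears in Ardeshir et al. (2023). Transfer operators twisted by phases are standard in limit theory (Guivarc'h and Hardy, 1988). For finite state spaces, Lemma 1 is a form of the synchronization theorem of Travers and Crutchfield (2011), and our proof follows the information argument of Sharan et al. (2018). The new step is to show that every failure of separability forces exponential cost and every failure of locality forces at least linear cost.

## 7 Conclusion

On finite-rank systems, the one-hidden-layer multi-step model needs constant, linear, or exponential norm. A horizon-independent norm bound is justified at every accuracy only in the first case. On a six-state example, norm-regularized multi-step training needs exponentially many samples while one-step training needs a constant number.

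## 8 Future Work

Our constants come partly from compactness, and we do not determine the exact exponential rate or the dependence on $\varepsilon$. The results also leave open deeper networks and stochastic transitions.

## References

- N. Ardeshir, D. Hsu, C. Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. COLT, 2023. arXiv:2206.05317.
- K. Asadi, D. Misra, S. Kim, M. Littman. Combating the compounding-error problem with a multi-step model. arXiv:1905.13320, 2019.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- G. Giapitzakis, K. Fountoulakis, E. Nichani, J. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
- Y. Guivarc'h, J. Hardy. Théorèmes limites pour une classe de chaînes de Markov et applications aux difféomorphismes d'Anosov. *Ann. Inst. H. Poincaré*, 1988.
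- A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán. Threshold circuits of bounded depth. *J. Comput. Syst. Sci.*, 1993.
- X. Li, Z. Xia, C. Hao, Y. Chen. Beyond myopic world models: long-horizon end-to-end training for direct future prediction. arXiv:2608.07420, 2026.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.
- G. Marchetti, D. Kunin, A. Myers, F. Acosta, N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655, 2026.
- J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. NeurIPS, 2013.
- J. Petty, W. Merrill, A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
- V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.
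- A. Somalwar, B. Lee, G. Pappas, N. Matni. Learning with imperfect models: when multi-step prediction mitigates compounding error. arXiv:2504.01766, 2025.
- A. Somalwar, B. Lee, G. Pappas, N. Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.
- E. Talvitie. Model regularization for stable sample rollouts. UAI, 2014.
- N. Travers, J. Crutchfield. Asymptotic synchronization for finite-state sources. *J. Stat. Phys.*, 2011.

## Appendix: Proofs

### A.1 Tools

We begin with some facts about finite-rank systems. The class $C_t$ of $s_t$ is a finite Markov chain with a positive stationary distribution, so the chain splits into closed irreducible components. Given $C_1$, the actions are independent of $s_1$.

The weight $P(\gamma)$ is the probability of having followed $\gamma$ given the final class, and it is multiplicative under concatenation. For $f\in V_D$, summing over paths of a fixed length into $D$ and using stationarity gives
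$$\sum_\gamma P(\gamma)=1,\qquad\sum_\gamma P(\gamma)\|K_\gamma f\|^2=\|f\|^2.\tag{1}$$
The same identity for indicators shows that $K_\gamma$ respects null sets and does not increase the essential supremum. Fix bounded representatives of a basis of each $V_C$, so that $\sup_s|f(s)|=O(\|f\|)$ on $V_C$. Invariance and (1) give
$$r_h^Y(f)\le\mathrm{dist}(f,Y_D)^2,\qquad r^Y_{k+h}(f)=\sum_{\gamma\text{ of length }k}P(\gamma)\,r^Y_h(K_\gamma f).\tag{2}$$
Hence $r_h^Y(f)$ is nonincreasing in $h$. Its square root is a seminorm in $f$.

**Lemma 1.** *Consider a stationary system $(x_t,a_t)$ on a compact metric space $X$, with $1$-Lipschitz actions, a continuous positive policy, and no two distinct points equivalent. For every $\delta\in(0,1)$ there are $k$ and $g:\mathcal A^k\to X$ such that*
$$\Pr\big[\mathrm{dist}(g(a_{1:k}),x_{k+1})\ge\delta\big]\le\delta.$$
*If $X$ is finite and its action distributions are pairwise at least $\tau$ apart in total variation, one can take $k\le2\log|X|/(\delta\tau^2)$.*

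*Proof.* Let $\mathcal L_x^\ell$ be the law of the first $\ell$ actions from $x$. The distance $\mathrm{TV}(\mathcal L_x^\ell,\mathcal L_y^\ell)$ is continuous in $(x,y)$, nondecreasing in $\ell$, and eventually positive if $x\ne y$. By compactness, there are $\ell$ and $\tau>0$ such that it is at least $\tau$ whenever $\mathrm{dist}(x,y)\ge\delta$.

Let $\eta(r)$ be the largest KL divergence between the action distributions of two points at distance at most $r$. Then $\eta(r)\to0$ as $r\to0$. For two such points, the chain rule and the Lipschitz property give $\mathrm{KL}(\mathcal L_x^n\|\mathcal L_y^n)\le n\eta(r)$. Comparing with the uniform mixture over an $r$-net of size $N(r)$ yields
$$I(x_1;a_{1:n})\le\log N(r)+n\eta(r).$$
Since $r$ is arbitrary, $I(x_1;a_{1:n})=o(n)$.

Let $\mathcal L^*_k$ be the conditional law of the next $\ell$ actions given $a_{1:k}$. The chain rule also gives
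$$I(x_1;a_{1:m\ell})=\sum_{k=0,\ell,\dots,(m-1)\ell}\mathbb E\,\mathrm{KL}\big(\mathcal L^\ell_{x_{k+1}}\|\mathcal L_k^*\big).$$
So some term is at most $\delta\tau^2/2$. For that $k$, let $g$ minimize $\mathrm{TV}(\mathcal L_g^\ell,\mathcal L_k^*)$. If $\mathrm{dist}(g,x_{k+1})\ge\delta$, then $\mathrm{TV}(\mathcal L^\ell_{x_{k+1}},\mathcal L_k^*)\ge\tau/2$, and the divergence is at least $\tau^2/2$ by Pinsker's inequality. Markov's inequality proves the first claim. For the second, use $\ell=1$ and $I\le\log|X|$. ∎

A *wave* is a function $e^{i(u\cdot s+\theta(w))}$, where we take the entries of $\theta$ in $[0,2\pi)$. Products of waves are waves. Trigonometric polynomials in $s$ are dense in $L^2(\mu)$. By Fourier expansion on $\mathbb Z_q^k$, a function of $k$ specified actions is a combination of $q^k$ waves involving only those positions, with coefficients bounded by its supremum.

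**Lemma 2.** *Fix $u$ and $\delta>0$. Uniformly in $\theta$ and $\varphi$, the function $\cos(u\cdot s+\theta(w)+\varphi)$ is:*

- *(a) a uniform limit of scalar networks of norm $O(h^{3/2})$;*
- *(b) a uniform limit of scalar networks of norm $O(1)$, if $\theta$ vanishes outside $O(1)$ positions;*
- *(c) within $\delta$ in on-policy $L^2$ of a scalar network of norm $O(h)$, if there are finitely many classes.*

*Proof.* Put $Z=u\cdot s+\theta(w)$. If $\psi\in C^2$ is supported in $[-R,R]$, then $\psi(Z)=\int\psi''(t)\,\mathrm{ReLU}(Z-t)\,dt$. Subtracting $t/h$ from each entry of $\theta$ subtracts $t$ from $Z$. Discretizing the integral shows that $\psi(Z)$ is a uniform limit of networks of norm at most
$$\max\big\{\|u\|_2,\ \|\theta\|_2+R\sqrt{q/h}\big\}\int|\psi''|.\tag{3}$$
Take $\psi(t)$ to be $\cos(t+\varphi)$ times a smooth cutoff with values in $[0,1]$ and bounded derivatives. A cutoff equal to one on the range of $Z$ proves (a) and (b).

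For (c), condition on $C_1$. Two successors $Ca,Ca'$ of a class lie in the same cyclic subclass of an irreducible component. The laws of the class chains started from them therefore approach each other geometrically in total variation. Hence the Doob martingale of $\theta(a_{1:h})$ has $O(1)$ increments, and its conditional variance is $O(h)$.

By Chebyshev's inequality, with probability at least $1-\delta^2/4$, $Z$ lies in a union of intervals of length $O(\sqrt h)$, one for each class. Choose the cutoff equal to one on this union and supported within distance one of it. Both factors in (3) are then $O(\sqrt h)$. ∎

In particular, $B_H(\varepsilon)$ is finite for every system and every $H$. To see this, write $T_h(s,w)=\sum_z\mathbf 1\{w=z\}\,sz$ and approximate each term by waves.

**Lemma 3.** *Let $\nu:\mathcal A^h\to\mathbb C$ satisfy $\sum|\nu|=O(1)$, and put $\hat\nu(\theta)=\sum_w\nu(w)e^{i\theta(w)}$. For $\|v\|_2\le1$, $|b|=O(1)$ and $\omega_0>0$,*
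$$\Big|\sum_w\nu(w)\,\mathrm{ReLU}(v(w)+b)\Big|\le O(h\omega_0)+\frac{1}{\omega_0}\max_{|\omega|\le\omega_0}|\hat\nu(\omega v)|+\int_{|\omega|\ge\omega_0}\frac{|\hat\nu(\omega v)|}{\omega^2}\,d\omega.$$

*Proof.* Put $y=v(w)+b$, so that $y^2=O(h)$. We have $\mathrm{ReLU}(y)=(y+|y|)/2$, and
$$y=\frac{\sin\omega_0y}{\omega_0}+O(\omega_0y^2),\qquad|y|=\frac2\pi\int_{\omega_0}^\infty\frac{1-\cos\omega y}{\omega^2}\,d\omega+O(\omega_0y^2).$$
Write the sine and cosine as exponentials and sum against $\nu$. ∎

**Lemma 4.** *Assume finite rank and fix $f\in V_D$. Let $\Phi_h(s,w)$ be uniformly bounded functions that vanish unless $sw\in D$. Suppose that $|\mathbb E[\Phi_hf(s_{h+1})]|\ge c>0$. Suppose also that, uniformly over $s$, $\|v\|_2\le1$ and bounded $b$,*
$$\mathbb E\big[\Phi_h\,\mathrm{ReLU}(v(a_{1:h})+b)\mid s_1=s\big]=O(\beta_h).$$
*Then there are $L$ and $\varepsilon_0>0$ such that $B_{h+L}(\varepsilon_0)=\Omega(1/\beta_h)$ for $p=1$, and hence for $p=2$. If $f$ is a combination of coordinates, the bound applies to the horizon-$h$ network alone.*

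*Proof.* Write $f(s)=\sum_mc_m(sz_m)_{i_m}$ as a finite sum, with words $z_m$ of length at most $L$. Given networks $F_1,\dots,F_{h+L}$ of norm at most $B$ and error at most $\varepsilon$, put
$$G(s,w)=\sum_mc_m\,F_{h+|z_m|}(s,wz_m)_{i_m}.$$
After any history, the next actions spell $z_m$ with probability at least $\pi_{\min}^L$. Thus $\mathbb E|G-f(s_{h+1})|=O(\varepsilon)$.

For fixed $s$, $G$ is a combination of units $\mathrm{ReLU}(v(w)+b)$ with $\|v\|_2\le1$, $|b|\le\sqrt d+\sqrt L$ and total coefficient $O(B)$. Therefore
$$c-O(\varepsilon)\le|\mathbb E[\Phi_hG]|=O(B\beta_h).$$
Choose $\varepsilon_0$ small. If $f$ is a combination of coordinates, take every $z_m$ empty. ∎

### A.2 Theorem 1: Upper Bounds

*All types.* Expanding $s\mapsto(sw)_i$ in a fixed basis of $V$ gives coefficients that are uniformly bounded functions of $w$. Approximate the basis by trigonometric polynomials, and expand the coefficients in waves. This gives $O(q^h)$ waves with bounded coefficients. Lemma 2(a) yields norm $O(h^{3/2}q^h)$.

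*Local and separable types.* Let $Y=W^0$ or $Y=W$ respectively, so that $Y$ attracts. Fix a basis of each $Y_C$ consisting of separable functions, with zero phases in the local case. Given $\delta>0$, choose $k$ such that $r^Y_k\le\delta^2$ for every coordinate function $x_i$ on every class.

Put $t=h-k$, and let $\Pi$ denote orthogonal projection onto $Y_C$. By the definition of $r_k^Y$, the coordinate $(s_{h+1})_i$ is within $\delta$ in $L^2$ of
$$\sum_{C}\sum_{z\in\mathcal A^k}\mathbf 1\{C_{t+1}=C\}\,\mathbf 1\{a_{t+1:h}=z\}\,\big(\Pi K_{(C,z)}x_i\big)(s_{t+1}).$$
Expand the last factor in the basis of $Y_C$. The coefficients do not depend on $h$. For a basis element $g$ with phases $\theta$, on the event $C_{t+1}=C$ we have almost surely
$$g(s_{t+1})=e^{-i\theta(a_{1:t})}\,g_{t,C_1}(s_1).$$
Set $g_{t,C_1}=0$ if no path of length $t$ leads from $C_1$ to $C$. As a function of $s_1$, the factor $g_{t,C_1}(s_1)$ lies in $\bigoplus_CV_C$ and is essentially bounded by $\|g\|_\infty$. It therefore has bounded coefficients in a fixed basis of that space.

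Now apply Lemma 1 to the class chain with the discrete metric. By stationarity, for large $t$ we may replace $\mathbf 1\{C_{t+1}=C\}$ by an indicator depending on a fixed number of preceding actions. Then replace the basis of $\bigoplus_CV_C$ by trigonometric polynomials. Both replacements can be made accurate enough, independently of $h$, to add at most $\delta$ to the error.

The result is a combination of $O(1)$ waves with $O(1)$ coefficients, whose vectors $u$ lie in a fixed finite set. In the local case, their phases involve only $O(1)$ positions. Take real parts, and apply Lemma 2(b) in the local case or Lemma 2(c) in the separable case. This gives norm $O(1)$ or $O(h)$ respectively. The finitely many small horizons have finite cost. ∎

### A.3 Theorem 1: The Exponential Lower Bound

Let $\bar K_\gamma$ be $K_\gamma$ followed by orthogonal projection onto $W_C^\perp$. Since $W$ is invariant, these operators compose along paths. Give $\bigoplus_CW_C^\perp$ the norm $\|f\|_*=\sum_C\|f_C\|$, and define
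$$(M^\ell_\theta f)_C=\sum_{w\in\mathcal A^\ell}P(C,w)\,e^{i\theta(w)}\bar K_{(C,w)}f_{Cw}.$$
Then $M_\theta^{k+\ell}=M^\ell_{\theta^{(k)}}M^k_\theta$. For a unit vector $f$ supported on one class, (1) and Cauchy–Schwarz give
$$\|M^\ell_\theta f\|_*\le\sum_\gamma P(\gamma)\|\bar K_\gamma f\|\le\sum_\gamma P(\gamma)\|K_\gamma f\|\le1.\tag{4}$$
The operator norm is attained on such vectors, so it is at most one.

We claim that $\sup_\theta\|M_\theta^\ell\|<1$ for some $\ell$. Suppose not. Let $E_\ell$ be the set of pairs $(f,\theta)$ such that $f$ is a unit vector on one class, $\theta\in(\mathbb R/2\pi\mathbb Z)^{\mathbb N\times\mathcal A}$, and $\|M^\ell_\theta f\|_*=1$. These sets are nonempty, compact and decreasing, so they have a common point $(f,\theta)$.

At that point, every inequality in (4) is an equality for every $\ell$. The third forces $\|K_\gamma f\|=1$ for all paths $\gamma$ into the class of $f$. The second forces $\bar K_\gamma f=K_\gamma f$. The first then forces the unit vectors $e^{i\theta(w)}K_{(C,w)}f$ to agree whenever their paths have the same origin and length. So $f$ is separable, which is impossible for a unit vector orthogonal to $W$. This proves the claim. Consequently, for some $\rho<1$,
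$$\sup_\theta\|M_\theta^h\|=O(\rho^h).\tag{5}$$

If $W$ does not attract, some $f\in V_D$ has $r_h^W(f)\ge c>0$ for all $h$. By invariance we may take $f\in W_D^\perp$. For $s\in C$, let $\Phi_h(s,w)$ be the complex conjugate of $(\bar K_{(C,w)}f)(s)$ if $Cw=D$, and zero otherwise. These functions are uniformly bounded because $\|\bar K_\gamma f\|\le\|f\|_\infty$. Moreover,
$$\mathbb E[\Phi_hf(s_{h+1})]=\mu(D)\,r_h^W(f)\ge\mu(D)\,c.$$

Fix $s\in C$ and put $\nu(w)=\pi(w\mid C)\Phi_h(s,w)$. By (5), for every $\theta$,
$$|\hat\nu(\theta)|=\frac{\mu(D)}{\mu(C)}\big|(M^h_{-\theta}f)_C(s)\big|=O(\rho^h).$$
Lemma 3 with $\omega_0=\rho^{h/2}$ gives $\beta_h=h\rho^{h/2}$. Lemma 4 then gives $B_H(\varepsilon_0)=e^{\Omega(H)}$. ∎

### A.4 Theorem 1: The Linear Lower Bound

Suppose that $W$ attracts and $W^0$ does not. Write $r=r^{W^0}$.

**Step 1: some separable function stays away from $W^0$.** Suppose $r_h\to0$ on every separable function, and hence on $W$. Split $K_\gamma f$ in (2) into its components in $W$ and $W^\perp$. This gives $\lim_hr_h(f)\le2r_k^W(f)$ for every $f$ and $k$. Letting $k\to\infty$ shows that $W^0$ attracts, a contradiction. So we may fix $f\in V_D$, separable with phases $\theta$, such that $r_h(f)\ge c>0$ for all $h$.

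Call $(h,C)$ *feasible* if a path of length $h$ leads from $C$ into $D$. For such a pair put $m(h,C)=\mathrm{dist}(f_{h,C},W_C^0)^2$. For each $h$, some feasible pair has $m(h,C)\ge c$.

All feasible classes lie in the irreducible component of $D$. By its cyclic decomposition, there is $\ell_0$ such that whenever $(h+\ell_0,C)$ and $(h,C')$ are feasible, a path $\gamma$ of length $\ell_0$ leads from $C$ to $C'$. The functions $K_\gamma f_{h,C'}$ and $f_{h+\ell_0,C}$ differ by a phase, so (2) gives
$$m(h,C')\ge P(\gamma)\,m(h+\ell_0,C).$$
Choosing $C$ with $m(h+\ell_0,C)\ge c$, we obtain a constant $c'>0$ such that
$$m(h,C')\ge c'\quad\text{for every feasible }(h,C').\tag{6}$$

**Step 2: the phases are nontrivial in every block.** We claim that there are $\ell$ and $\delta>0$ with the following property. For every feasible $(h,C)$, there are two paths into $C$ with a common origin and words $z,z'\in\mathcal A^\ell$ such that
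$$\big|e^{i\theta^{(h)}(z)}-e^{i\theta^{(h)}(z')}\big|\ge\delta.\tag{7}$$
Otherwise, for each $n$ some feasible $(h_n,C_n)$ fails this property for $\ell=n$ and $\delta=1/n$. The functions $f_{h,C}$ are uniformly bounded, so along a subsequence $C_n=C$ and $f_{h_n,C}\to g$.

Take two paths $\gamma,\gamma'$ into $C$ with the same origin and length. For large $n$, extend both backwards to length $n$ by a common prefix. This leaves their phase difference unchanged, so separability gives
$$\|K_\gamma f_{h_n,C}-K_{\gamma'}f_{h_n,C}\|\le\|f\|_\infty/n.$$
Hence $K_\gamma g=K_{\gamma'}g$. Thus $g\in W_C^0$, contradicting (6).

**Step 3: every unit has correlation $O(1/h)$.** For $s\in C$, let
$$\Phi_h(s,w)=\mathbf 1\{Cw=D\}\,e^{i\theta(w)}\,\overline{f_{h,C}(s)}.$$
This is bounded, and $\mathbb E[\Phi_hf(s_{h+1})]=\mu(D)\|f\|^2>0$. Fix $s\in C$ and $\|v\|_2\le1$, and put $\nu(w)=\pi(w\mid C)\Phi_h(s,w)$. Then
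$$|\hat\nu(\omega v)|\le O(1)\Big|\sum_{w:\,Cw=D}P(C,w)\,e^{i(\theta+\omega v)(w)}\Big|.$$
The sum is an entry of the scalar version of $M^h_{\theta+\omega v}$, in which every $\bar K_\gamma$ is replaced by $1$, applied to the indicator of $D$. These scalar operators do not increase the $\ell_1$ norm.

Factor the operator into $J=\lfloor h/\ell\rfloor$ blocks of length $\ell$, indexed by $j=0,\dots,J-1$, and a remainder. The vector entering block $j$ is supported on classes $C'$ with $(j\ell,C')$ feasible. For each such $C'$, take the words $z,z'$ from (7) and put
$$\varphi_{jC'}=\theta^{(j\ell)}(z)-\theta^{(j\ell)}(z'),\qquad\alpha_{jC'}=v^{(j\ell)}(z)-v^{(j\ell)}(z').$$
For positive $x,x'$ and unit complex numbers $\zeta,\zeta'$,
$$|x\zeta+x'\zeta'|\le x+x'-\frac{xx'}{2(x+x')}|\zeta-\zeta'|^2.$$
Apply this to the two chosen paths, which have a common origin. It shows that block $j$ multiplies the $\ell_1$ norm by at most $\max_{C'}\chi_{jC'}(\omega)$, where
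$$\chi_{jC'}(\omega)=\exp\Big(-c_1\big|1-e^{i(\varphi_{jC'}+\omega\alpha_{jC'})}\big|^2\Big)$$
and $c_1>0$ is a constant.

Since $\|v\|_2\le1$, the part of $v$ in at least $n=\lceil J/2\rceil$ blocks has squared norm at most $2/J$. Select $n$ such blocks. In them, $|\alpha_{jC'}|=O(h^{-1/2})$. Discarding the other blocks and using the AM–GM inequality gives
$$|\hat\nu(\omega v)|\le\frac{O(1)}{n}\sum_{j\text{ selected}}\ \sum_{C'}\chi_{jC'}(\omega)^n.$$

Consider one term, and drop its subscripts. If $|\omega\alpha|\le\delta/2$, then (7) gives $\chi(\omega)^n=e^{-\Omega(h)}$. On the remaining frequencies, substitute $x=\omega\alpha$:
$$\int_{|\omega\alpha|>\delta/2}\frac{\chi(\omega)^n}{\omega^2}\,d\omega=|\alpha|\int_{|x|>\delta/2}\frac{e^{-c_1n|1-e^{i(\varphi+x)}|^2}}{x^2}\,dx=O\Big(\frac{|\alpha|}{\sqrt n}\Big)=O\Big(\frac1h\Big).$$
Here we used that the periodic numerator has integral $O(n^{-1/2})$ over each period.

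Lemma 3 with $\omega_0=h^{-2}$ now gives $\beta_h=1/h$. Lemma 4 yields $B_H(\varepsilon_0)=\Omega(H)$, which completes the proof of Theorem 1. ∎

### A.5 Corollaries 1 and 2

*Proof of Corollary 1.* There is one class, and $V$ consists of the functions $s\mapsto y^\top s$ with $y\in\mathbb C^d$. Each $K_\gamma$ is unitary, so it preserves the distance to any invariant subspace. Such a subspace therefore attracts exactly when it equals $V$. Clearly $W^0=V$ if and only if all $U_a$ are equal.

If $y^\top s$ is separable and nonzero, then $y^\top$ is a left eigenvector of every $U_wU_{w'}^{-1}$ with $|w|=|w'|$. If such vectors span, these matrices commute.

Conversely, if these unitary matrices commute, they have a common basis of left eigenvectors. Fix an action $0$ and write, with factors ordered from left to right,
$$U_w=\Big(\prod_{j=1}^hU_0^{j-1}U_{w_{h+1-j}}U_0^{-j}\Big)U_0^h.$$
Each factor in the product belongs to the commuting family. It multiplies a common eigenvector by a phase depending only on $j$ and $w_{h+1-j}$. So every common eigenvector gives a separable function, and $W=V$.

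Finally, if $U_0=I$, the family contains every $U_a$ and lies in the group they generate. ∎

*Proof of Corollary 2.* For a word $z\in\mathcal A^h$, let $N_z(w)$ count the positions at which $w$ differs from $z$. This is linear in the $h$-hot encoding, with weight norm at most $\sqrt{qh}$. For a row $y$ of $U_z$ we have $|y\cdot s|\le1$, so
$$\mathbf 1\{w=z\}\,y\cdot s=\mathrm{ReLU}\big(y\cdot s-N_z(w)\big)-\mathrm{ReLU}\big(-y\cdot s-N_z(w)\big).$$
Summing over rows and distinct training words gives an interpolant of norm at most $2dn\sqrt{qh}$. Neither learning rule in the statement can return a larger norm.

Every element of $V$ is a combination of coordinates. By A.3 and the last clause of Lemma 4, error at most $\varepsilon_0$ at horizon $h$ requires norm $e^{\Omega(h)}$. This proves the first claim. For the second, take $h=1$ and sum over all $q$ actions. ∎

### A.6 Theorems 2 and 3

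*Proof of Theorem 2.* The identity map from the given metric to the $\ell_1$ metric is uniformly continuous. By Lemma 1 and stationarity, there are $k\ge1$ and $g:\mathcal A^k\to\mathcal S$ such that, for every $h\ge k$, applying $g$ to the last $k$ actions predicts $s_{h+1}$ with error at most $\varepsilon$.

The indicator that these actions equal $z$ is
$$\mathrm{ReLU}\Big(\sum_{j=1}^k\big(\mathbf 1\{a_{h-k+j}=z_j\}-\tfrac{k-1}k\big)\Big).$$
Thus $g$ is a network of norm at most $dq^k\sqrt{qk}$. Horizons below $k$ have finite cost. ∎

*Proof of Theorem 3.* All constants in this proof are independent of $\kappa$. The probabilities $\pi_\kappa(a\mid s)$ are uniformly bounded below. Since every state is reachable from every other, the stationary probabilities are too.

*Upper bound.* Any two states have log-odds that differ by $\Omega(\kappa)$ for some pair of actions. Their action distributions are therefore $\Omega(\kappa)$ apart in total variation. Lemma 1 allows $k=O(\kappa^{-2})$ in the preceding proof, so every horizon $h\ge k$ costs $e^{O(k)}$.

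On a finite set, trigonometric polynomials represent all functions exactly. The first construction of A.2 therefore approximates $T_h$ uniformly with norm $e^{O(h)}$, regardless of the policy. Use it for $h<k$. Together these give $\log B_H(\varepsilon)=O(\min\{H,\kappa^{-2}\})$.

*Lower bound.* Put $H'=\min\{H,\lfloor\kappa^{-2}\rfloor\}$. For $h\le H'$, let $\mathbb P_\kappa$ be the law of $(s_1,a_{1:h})$ under $\pi_\kappa$, so that $\mathbb P_0$ corresponds to the uniform policy. In every state,
$$\sum_a\frac{q^{-2}}{\pi_\kappa(a\mid s)}=1+\sum_a\frac{(q^{-1}-\pi_\kappa(a\mid s))^2}{\pi_\kappa(a\mid s)}=1+O(\kappa^2).$$
Summing out the actions from last to first gives
$$\sum\frac{\mathbb P_0^2}{\mathbb P_\kappa}\le O(1)\big(1+O(\kappa^2)\big)^h=O(1).$$
By Cauchy–Schwarz, a network with error $\varepsilon$ for $p=2$ under $\pi_\kappa$ has error $O(\varepsilon)$ for $p=1$ under the uniform policy. For small $\varepsilon$, Theorem 1 applied to the uniform policy gives $B_H(\varepsilon)\ge e^{\Omega(H')}$. ∎

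### A.7 The Shear

Here $T_h((x,y),w)=(x,\ y+hx\bmod1)$, and the first coordinate is a single unit. For the upper bound, apply (3) with $u=(h,1)$ and $\theta=0$. Take $\psi$ to be a smoothed sawtooth, cut off outside $[-1,h+2]$. Since $y+hx$ is uniform modulo one, a fixed amount of smoothing gives error at most $\varepsilon$. Both factors in (3) are $O(h)$, so the norm is $O(h^2)$.

For the lower bound, fix a nonzero smooth function $\xi\ge0$ with compact support in $(0,1)$. Use the witness $\xi(x)e^{2\pi i(y+hx)}$. Its correlation with the second coordinate of $T_h$ has modulus $\frac1{2\pi}\int\xi$.

For fixed $y$ and $w$, a unit is a constant of size $O(\sqrt h)$ plus a function $g(x)$, where $|g|$, $|g'|$ and the total variation of $g'$ are at most one on $[0,1]$. The constant contributes $O(h^{-2})$ because $\xi$ is smooth. Two integrations by parts give the same bound for $g$. Small error therefore requires norm $\Omega(h^2)$. ∎
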